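# The Optimal Gain from Data Partitioning in Decentralized Diffusion Models via Look-Ahead Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model trains one denoiser on each of $L$ data clusters and draws a new cluster label at every sampling step. The resulting mixture kernel is expected to have a smaller discretization error than a single Gaussian. However, the known convergence rate is the same for every partition, including the trivial one. We ask how much the best partition can gain, and we answer up to absolute constants. Let $\kappa$ be the squared data radius times the terminal signal-to-noise ratio. For $2\le L\le e^{c\kappa}$ and $T\ge C\sqrt{\log L}$ steps, the worst-case total variation error under the best partition is of order $\min\{1,\kappa/(T\sqrt{\log L})\}$. A random softmax partition, drawn without looking at the data, attains this rate for every bounded distribution. The key idea is that a fresh label lets the denoiser look ahead along the reverse process. With the same partition and a label drawn only once, the gain is lost.

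## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) (Ho et al., 2020) approximate each reverse transition by a Gaussian. Under mild assumptions, $T$ steps in dimension $d$ give total variation (TV) error $\tilde O(d/T)$ (Li & Yan, 2025) and KL error $\tilde O(d^2/T^2)$ (Jain & Zhang, 2025; Jiao et al., 2025). Better bounds are known for smooth scores (Jiao et al., 2025) and for data of low entropy (Aghapour & Bayraktar, 2026). A different, adaptive algorithm needs only $\tilde O(\sqrt d)$ score queries, but it amplifies the score error by about $d^{1/4}$ (Chen et al., 2026).

Decentralized diffusion models (McAllister et al., 2025) split the data among $L$ experts. Anonymous (2026) study the sampler that draws an expert from the posterior over clusters at every step and then applies the DDPM update. They report the rate $\tilde O(d/T)$ for any partition, and they list smaller discretization error among the motivations for clustering. Tang et al. (2026) treat the ODE version. Neither guarantee improves as $L$ grows. This raises a question: *how many steps can a partition into $L$ clusters save?*

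In this paper, we show that the answer in the worst case is a factor of order $\sqrt{\log L}$. The DDPM error arises because the denoiser is frozen while the posterior mean keeps moving. We split this future movement into dyadic scales of signal-to-noise ratio (SNR), and show that the contribution of a large scale $\delta$ decays like $\delta^{-1/2}$. A softmax label acts like an extra Gaussian observation with SNR of order $\log L$, which removes the dominant scales.

**Table 1:** Discretization error in TV. For data in $[-1,1]^d$ and a fixed terminal noise level, $\kappa=O(d)$. The ranges of validity are given in Section 3.

| Analysis | Sampler | Partition | Rate |
|---|---|---|---|
| Li & Yan (2025) | DDPM | none | $\tilde O(d/T)$ |
| Anonymous (2026) | decentralized | any | $\tilde O(d/T)$ |
| **Theorem 3.5** | decentralized | random softmax | $O(\kappa/(T\sqrt{\log L}))$ |
| **Theorem 3.6** | decentralized | any | $\Omega(\kappa/(T\sqrt{\log L}))$ |
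| **Proposition 3.8** | fixed label | random softmax | $\Omega(\kappa/T)$ |

**Our contributions.**

- In Theorem 3.5, we prove a rate that improves with the number of experts and needs no smoothness or cluster structure. To our knowledge, it is the first such rate.
- In Theorem 3.6, we prove a matching lower bound on the error of the output. It holds for all partitions, including those tailored to the data.
- In Proposition 3.8, we show that the softmax partition owes its gain to the redrawing of the label.

**Related ideas.** The rate $1/\sqrt{\log L}$ is known for the static problem of preserving a covariance matrix by a partition (Boedihardjo et al., 2021; Jain et al., 2022). Eldan (2020) uses weak Gaussian observations to shrink covariances. The softmax rule is the coding scheme of Havasi et al. (2019). Lemma 4.1 is a shift argument in the style of Altschuler & Chewi (2024), and Lemma 4.3 compares Gaussian mixtures as Chen & Niles-Weed (2022) do. Our hard instance relies on the sudden collapse of the posterior onto one atom, described by Biroli et al. (2024) and used for query lower bounds by Xun & Price (2026).

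**Organization.** Section 2 defines the sampler and Section 3 states the results. Sections 4 and 5 derive the upper and lower bounds from lemmas that are proved in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $\xi$ denotes a fresh standard Gaussian vector, with law $\gamma$. Distances between random vectors refer to their laws. Positive constants $c,C$ may change from line to line. We use four standard facts.

- **(F1) Donsker–Varadhan.** $\mathbb E_QF\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. Hence, if $\mathbb E_Pe^{\lambda\cdot V}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$, then $\|\mathbb E_QV\|^2\le2\sigma^2\mathrm{KL}(Q\|P)$.
- **(F2) Benamou–Brenier.** If $\partial_\theta\mu_\theta+\operatorname{div}(\mu_\theta v_\theta)=0$, then $W_2^2(\mu_0,\mu_1)\le\int_0^1\|v_\theta\|^2_{L^2(\mu_\theta)}d\theta$.
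- **(F3) Talagrand.** $W_2^2(\mu,\mathcal N(0,sI))\le2s\,\mathrm{KL}(\mu\|\mathcal N(0,sI))$.
- **(F4) von Bahr–Esseen.** For independent centered $Y_n$ and $1\le p\le2$, $\mathbb E|\sum Y_n|^p\le2\sum\mathbb E|Y_n|^p$.

### 2.1 Diffusion Models in SNR Coordinates

Let $X\sim p_d$. We index the noisy state $\alpha X+\sigma\xi$ by its SNR $t=\alpha^2/\sigma^2$ and multiply it by $\alpha/\sigma^2$. The exact reverse process then becomes
$$Z_t=tX+B_t,$$
where $B$ is a Brownian motion independent of $X$. Let $p_t$ be the law of $Z_t$ and $\mathcal F_t$ its filtration.

The posterior of $X$ at $(z,t)$ is proportional to $e^{z\cdot x-t\|x\|^2/2}p_d(dx)$. Its mean is $m(z,t)$ and its covariance is $\Sigma(z,t)=\nabla_zm$. Put $M_t=m(Z_t,t)$ and $\Sigma_t=\Sigma(Z_t,t)$. The stochastic localization identities (see Benton et al., 2024) state that $dZ_t=M_t\,dt+d\tilde B_t$ and $dM_t=\Sigma_t\,d\tilde B_t$ for an $\mathcal F$-Brownian motion $\tilde B$. For $0<t<s$, the Brownian bridge gives
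$$Z_t=\tfrac tsZ_s+\sqrt v\,\xi,\qquad \tfrac1v=\tfrac1t+\tfrac1{s-t},\tag{1}$$
where $\xi$ is a function of $B$ that is independent of $(B_r)_{r\ge s}$.

### 2.2 Decentralized Sampling

A *partition* is a family of functions $q_1,\dots,q_L\ge0$ with sum one. The label $\ell$ satisfies $\mathbb P(\ell=l\mid X)=q_l(X)$, and $(X,\ell)$ is independent of $B$. This covers deterministic clusters and the random assignment of each training point to one cluster. The exact router and experts are
$$a^l(z,t)=\mathbb P(\ell=l\mid Z_t=z),\qquad m^l(z,t)=\mathbb E[X\mid Z_t=z,\ell=l].$$
Put $M^\ell_t=m^\ell(Z_t,t)$. On a grid $0=t_0<\dots<t_T$ with steps $h_i=t_{i+1}-t_i$, the sampler is
$$\hat Z_0=0,\qquad l_i\sim a(\hat Z_i,t_i),\qquad \hat Z_{i+1}=\hat Z_i+h_i\,m^{l_i}(\hat Z_i,t_i)+\sqrt{h_i}\,\xi_i.\tag{2}$$
This is Algorithm 3 of Anonymous (2026) in our coordinates, started from pure noise. Their Algorithm 4, the *fixed-label sampler*, keeps $l_i=l_0$ throughout. We write $\hat p$ for the law of $\hat Z_T$.

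## 3 The Gain from Partitioning

### 3.1 Assumptions

**Assumption 3.1.** *The data satisfy $\|X\|\le1$, and sampling stops at $t_T=\kappa$.*

**Remark 3.2.** Data of radius $R$ sampled up to SNR $\tau$ reduce to this case by scaling, with $\kappa=R^2\tau$. The dimension is arbitrary.

**Assumption 3.3** (lower bound only). *For a constant $A$, the grid satisfies $|h_i/h_{T-1}-1|\le A(1-t_i/\kappa)$ for all $i$.*

**Remark 3.4.** This holds with $A=1$ whenever $t_i/\kappa\le h_i/h_{T-1}\le1$. Examples are all grids $t_i=\kappa(i/T)^p$ with $p\ge1$, and geometric grids with $t_1\le h_{T-1}$. We call $p=2$ the *quadratic grid*.

### 3.2 Main Results

The *softmax partition* with parameter $\rho>0$ is
$$q_l(x)=\frac{e^{g_l\cdot x}}{\sum_{j}e^{g_j\cdot x}},\qquad g_1,\dots,g_L\ \text{i.i.d. }\mathcal N(0,\rho I).\tag{3}$$
The vectors $g_l$ are drawn once, before training. The upper bound also allows a learned router $\hat a$ and learned experts $\hat m^l$ with values in the unit ball. Their error is
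$$\varepsilon^2=\sum_ih_i\,\mathbb E\Big[\|\hat m^\ell(Z_{t_i},t_i)-M^\ell_{t_i}\|^2+4\,\mathrm{TV}\big(\hat a(Z_{t_i},t_i),a(Z_{t_i},t_i)\big)\Big].$$
Thus each expert is evaluated only on its own cluster.

**Theorem 3.5** (Main Theorem). *There are absolute constants $c_0,C$ such that the following holds. Let $p_d$ satisfy Assumption 3.1, and let $L\ge2$ and $T\ge1$. With the quadratic grid and the softmax partition with $\rho=c_0\log L$,*
$$\mathbb E_g\,\mathrm{KL}(p_\kappa\|\hat p)\le\underbrace{\frac{C\kappa^2}{T^2\log L}}_{\text{discretization}}+\underbrace{\frac{2\kappa}{T^2}}_{\text{first step}}+\underbrace{2\,\mathbb E_g\varepsilon^2}_{\text{approximation}}.$$

The remaining results concern exact routers and experts.

**Theorem 3.6** (Lower bound). *Under Assumption 3.3, there are $c,C$ depending only on $A$ such that the following holds. Let $L\ge2$, $\kappa\ge C\log L$ and $\kappa/h_{T-1}\ge C\sqrt{\log L}$. Then there is a $p_d$ satisfying Assumption 3.1 such that, for every partition into $L$ clusters,*
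$$\mathrm{TV}(p_\kappa,\hat p)\ge c\min\Big\{1,\frac{\kappa}{T\sqrt{\log L}}\Big\}.$$

Pinsker's inequality shows that the two bounds match.

**Corollary 3.7.** *On the quadratic grid, for $2\le L\le e^{c\kappa}$ and $T\ge C\sqrt{\log L}$,*
$$\sup_{d,\,p_d}\ \inf_{q_1,\dots,q_L}\mathrm{TV}(p_\kappa,\hat p)\asymp\min\Big\{1,\frac{\kappa}{T\sqrt{\log L}}\Big\}.$$

**Proposition 3.8** (Fixed labels). *Use the grid and partition of Theorem 3.5, with $\kappa\ge C$, $\log L\le\kappa^{2/3}/8$ and $T\ge C\kappa$. There is a $p_d$ satisfying Assumption 3.1 for which, with probability at least $0.99$ over $g$, the fixed-label sampler has TV error at least $c\kappa/T$.*

## 4 Proof of the Main Theorem via Look-Ahead Analysis

An exact step adds the drift $h_iX$ to $Z_{t_i}$, while the sampler adds $h_iM^\ell_{t_i}$. We compare two sequences of drifts only through the marginal laws they produce:
$$\mathsf D(V,V')^2=\sum_{i=1}^{T-1}\frac1{h_i}W_2^2\Big(Z_{t_i}+h_iV_i+\sqrt{h_i/2}\,\xi,\ \ Z_{t_i}+h_iV_i'+\sqrt{h_i/2}\,\xi\Big).$$
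This quantity satisfies the triangle inequality. Let $M_{+\delta}$ denote the *look-ahead* drifts $(M_{t_i+\delta})_i$, and define $M^\ell_{+\delta}$ in the same way. On the quadratic grid, every step is at most $h:=2\kappa/T$.

### 4.1 From Local to Global Error

**Lemma 4.1.** *For every partition, $\mathrm{KL}(p_\kappa\|\hat p)\le2\,\mathsf D(M^\ell_{+0},X)^2+2h_0+2\varepsilon^2$.*

Redrawing enters here. The sampler forgets its label after each step, so the label is averaged out inside $W_2$.

### 4.2 Bounding the Error Scale by Scale

**Lemma 4.2.** *The following bounds hold for $M$, and also for $M^\ell$ under any partition.*

1. *$\mathsf D(M_{+\delta},X)^2\le Ch^2/\delta$ for $\delta\ge h$.*
2. *$\mathsf D(M_{+0},M_{+\delta})^2\le Ch^2(1+h)\delta$ for $\delta\le1$.*
3. *$\mathsf D(M_{+0},M_{+h})^2\le2h$.*

Very short and very long look-ahead scales therefore contribute little. The label skips the scales in between.

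**Lemma 4.3.** *For the softmax partition with any $\rho\ge h$, and for $0<\delta\le1$,*
$$\mathbb E_g\,\mathsf D\big(M^\ell_{+\delta},M_{+(\delta+\rho)}\big)^2\le\frac{e^{C(1+\rho)}h^2}{\delta L}.$$

*Proof of Theorem 3.5.* Since $h_0=\kappa/T^2$, it suffices by Lemma 4.1 to show that $\mathbb E_g\mathsf D(M^\ell_{+0},X)^2\le Ch^2/\rho$. If $h>\rho$, parts 1 and 3 of Lemma 4.2 give the bound $Ch\le Ch^2/\rho$.

If $h\le\rho$, take $\delta=(1+\rho)^{-2}$ and compare successively $M^\ell_{+0}$, $M^\ell_{+\delta}$, $M_{+(\delta+\rho)}$ and $X$. This gives
$$\mathbb E_g\mathsf D(M^\ell_{+0},X)^2\le Ch^2\Big(\frac1{1+\rho}+\frac{(1+\rho)^2e^{C(1+\rho)}}L+\frac1\rho\Big).$$
For small $c_0$, the middle term is at most $CL^{-1/2}\le C/\rho$. ∎

## 5 A Matching Lower Bound for Every Partition

Constants in this section and in Appendix B may depend on $A$.

### 5.1 The Hard Distribution

The data consist of $k$ independent blocks. The sampler is biased on each block, and a label can repair only $O(\log L)$ of them.

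We use units in which each block has radius one and the horizon is $K$. Let $N=\lceil e^{(K-K^{2/3})/2}\rceil$. Each block $X^j\in\mathbb R^N$ equals $0$ with probability $u_0$, and equals the basis vector $e_n$ with probability $(1-u_0)\pi_n$. Theorem 3.6 uses $u_0=4/5$ and $\pi_n=1/N$. For Proposition 3.8, we allow more generally
$$|u_0-4/5|\le1/K,\qquad0<\pi_n\le2e^{K^{2/3}/8}/N.\tag{4}$$
Denote the grid in these units again by $t_i$ and its steps by $\eta_i$. Put $\eta=\eta_{T-1}$ and $\epsilon=\eta\sqrt k$. We assume throughout that $K\ge K_0$ and $\epsilon\le\epsilon_0$, for a large constant $K_0$ and a small constant $\epsilon_0$.

Within one block, let $u$ and $w_n$ be the posterior masses of $0$ and $e_n$, and let $S_p=\sum_nw_n^p$. Define
$$\psi=u(S_2-3S_3+2S_2^2),\qquad\omega=\sum_nw_n^{3/2}(1-w_n).$$
The function $\psi$ gives the one-step bias, and $\omega$ controls the error terms. A superscript $j$ refers to block $j$. Let $H(z,t)=\sum_la^l(m^l-m)(m^l-m)^\top$ be the covariance between the experts. For a path $(z_i)$, let $\Omega=\sum_{i<T}\eta_i\sum_j\omega^j(z_i,t_i)$.

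### 5.2 Bounding the Bias

We first estimate these quantities under the law $P$ of the exact path $(Z_{t_i})_i$.

**Lemma 5.1.**

1. *$\mathbb E_Pe^{c\Omega}\le2^k$.*
2. *$\sum_i\eta_i\,\mathbb E\operatorname{tr}H(Z_{t_i},t_i)\le8\log L$.*
3. *$\sum_i\eta_i^2\,\mathbb E\psi^j(Z_{t_i},t_i)\ge\eta/100$ for every $j$.*

The standard bound on the KL divergence between $P$ and the path law of the sampler is of order $k\eta$, which can be large. We therefore transfer these estimates through a nearby process.

**Lemma 5.2.** *The sampler can be coupled with a process $(Z_i')$, of law $Q$, such that $D_i=\hat Z_i-Z_i'$ satisfies*
$$\mathrm{KL}(Q\|P)+\mathbb E\|D_T\|^2+\sum_{i<T}\eta_i\mathbb E\|D_i\|^2\le C\epsilon^2,\qquad\mathbb E_Q\Omega\le Ck.$$

Our test statistic is $\Phi(z)=k^{-1/2}\sum_j(u^j(z,K)-u_0)$, which satisfies $\mathbb E\Phi(Z_K)=0$.

**Lemma 5.3.** *If $k\ge C_1\log L$ for a large constant $C_1$, then $\mathbb E\Phi(\hat Z_T)\ge\epsilon/400$.*

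*Proof of Theorem 3.6.* The function $\Phi$ is 1-Lipschitz, because $\nabla u=-uw$. By Hoeffding's lemma, $\Phi(Z_K)$ is sub-Gaussian with an absolute constant. Let $\Phi_b$ be $\Phi$ clipped to $[-b,b]$, where $b\ge2$, and put $r=\Phi-\Phi_b$. Then
$$|r(\hat Z_T)-r(Z_T')|\le\|D_T\|\,\mathbf 1\{|\Phi(Z'_T)|>b-1\}+\|D_T\|^2.$$
By Lemma 5.2, Cauchy–Schwarz and Pinsker, the right side has mean at most $C\epsilon(1/b+\sqrt\epsilon)$. If $b\epsilon\le1$, then (F1) applied to $b\epsilon r$ gives
$$\mathbb E_Qr-\mathbb E_Pr\le C\epsilon/b+b\epsilon\,\mathbb E_P[r^2e^{|r|}]\le C\epsilon/b.$$
Choose $b$ large and then $\epsilon_0$ small. Lemma 5.3 yields $\mathbb E\Phi_b(\hat Z_T)-\mathbb E\Phi_b(Z_K)\ge\epsilon/800$, so the TV error is at least $c\epsilon$.

Now take $k=\lceil C_1\log L\rceil$ and $K=\min\{\kappa/k,\ \epsilon_0\kappa/(h_{T-1}\sqrt k)\}$. The hypotheses give $K\ge K_0$. The data $\sqrt{K/\kappa}\,X$ lie in the unit ball, and sampling them up to SNR $\kappa$ is a rescaling of the problem above with $\eta_i=h_iK/\kappa$. Hence $\epsilon=\min\{h_{T-1}/\sqrt k,\epsilon_0\}$. Finally, Assumption 3.3 implies $h_{T-1}\ge\kappa/((1+A)T)$. ∎

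## 6 Conclusion

With $L$ experts and a fresh label at each step, the worst-case discretization error falls by a factor of order $\sqrt{\log L}$, and a partition that ignores the data achieves this. The error ranges from $\kappa/T$ for a bounded number of experts to $\sqrt\kappa/T$ for exponentially many.

The result has two limits. First, $\kappa$ grows linearly with the terminal SNR, so dimension-based bounds are better when that SNR is very large. Second, the lower bound assumes exact experts and a grid satisfying Assumption 3.3, and its instance has dimension up to $e^{O(\kappa/\log L)}\log L$.

# Appendix

## A Proofs for the Upper Bound

### A.1 Technical Tools

Let $J(s,t)=\mathbb E\|M_t-M_s\|^2=\int_s^t\mathbb E\|\Sigma_r\|_F^2\,dr$. This defines a measure of total mass at most one. The steps whose left endpoints lie in an interval of length $s$ have total length at most $s+h$. Therefore
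$$\sum_ih_iJ(t_i,t_i+s)\le\min\{s+h,\kappa\}.\tag{5}$$
On the quadratic grid, $h_i^2/t_i\le9\kappa/T^2\le3h^2/\kappa$ for $i\ge1$. Hence
$$\sum_{i\ge1}h_i^3\Big(\frac1\delta+\frac1{t_i}\Big)J(t_i,t_i+s)\le h^2\Big(\frac{s+h}\delta+3\Big).\tag{6}$$
Given $Z_r$, the best linear predictor of $X$ from $Z_{r+1}-Z_r=X+\xi$ explains variance $\operatorname{tr}\Sigma_r(I+\Sigma_r)^{-1}\Sigma_r$. Since $\Sigma_r\preceq I$, we obtain
$$\mathbb E\|\Sigma_r\|_F^2\le2J(r,r+1).\tag{7}$$

### A.2 Proof of Lemma 4.1

Let $\hat p_i$ be the law of $\hat Z_i$. Split step $i$ into two kernels. The kernel $\mathsf A$ adds the learned drift and $\mathcal N(0,h_iI/2)$ noise, and the kernel $\mathsf G$ adds the remaining noise. Let $\beta$ be the law of $Z_{t_i}+h_iX+\sqrt{h_i/2}\,\xi$. Let $\mathsf C$ be the kernel of an optimal coupling from $p_{t_i}\mathsf A$ to $\beta$. Then
$$p_{t_{i+1}}=p_{t_i}\mathsf{ACG},\qquad\hat p_{i+1}=\hat p_i\mathsf{AG}.$$
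By convexity, $\mathrm{KL}(\mathsf{CG}(x,\cdot)\|\mathsf G(x,\cdot))\le h_i^{-1}\int\|x'-x\|^2\mathsf C(x,dx')$. The chain rule and data processing give
$$\mathrm{KL}(p_{t_{i+1}}\|\hat p_{i+1})\le\mathrm{KL}(p_{t_i}\|\hat p_i)+W_2^2(p_{t_i}\mathsf A,\beta)/h_i.$$
Couple the learned and exact labels maximally, given $Z_{t_i}$. Replacing the learned drift by $h_iM_{t_i}^\ell$ then costs at most the $i$th summand of $\varepsilon^2$ in $W_2^2/h_i$. At $i=0$, replacing $M_0^\ell$ by $X$ costs at most $h_0$. Apply the triangle inequality and sum over $i$. ∎

### A.3 Proof of Lemma 4.2

We first prove that, for all $t,\delta,\eta>0$,
$$W_2^2(Z_t+\eta M_{t+\delta},\,Z_t+\eta M_{t+2\delta})\le16\,\eta^4\min\Big\{\delta,\frac1\delta\Big\}\Big(\frac1\delta+\frac1t\Big)J(t,t+2\delta).\tag{8}$$
Put $s=t+\delta/2$ and $\Delta=M_{t+2\delta}-M_{t+\delta}$. For $\theta\in[0,1]$, let
$$U_\theta=Z_t+\eta M_{t+\delta}+\theta\eta\Delta,\qquad U_*=Z_t+\eta M_s.$$

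*The increment is sub-Gaussian.* We claim that $\mathbb E[e^{\lambda\cdot\Delta}\mid\mathcal F_s]\le e^{\sigma^2\|\lambda\|^2/2}$ with $\sigma^2=\min\{\delta,8/\delta\}$. The value $\delta$ follows from $dM=\Sigma\,d\tilde B$ and $\Sigma\preceq I$. For the other value, let $G=\frac2\delta(B_{t+\delta}-B_s)\sim\mathcal N(0,\frac2\delta I)$, which is independent of $\mathcal F_s$. Since $X+G$ is $\mathcal F_{t+\delta}$-measurable,
$$\Delta=\mathbb E[G\mid\mathcal F_{t+\delta}]-\mathbb E[G\mid\mathcal F_{t+2\delta}].$$
Cauchy–Schwarz and Jensen give $\mathbb E[e^{\lambda\cdot\Delta}\mid\mathcal F_s]\le\mathbb Ee^{2\lambda\cdot G}=e^{4\|\lambda\|^2/\delta}$. The claim also holds conditionally on $U_*$, because $U_*$ is $\mathcal F_s$-measurable.

*The position reveals little about the increment.* Condition on $(Z_r)_{r\ge s}$, which determines $\Delta$, $M_s$ and $M_{t+\delta}$. By (1), $U_\theta$ and $U_*$ are then Gaussian with covariance $vI$, where $1/v=1/t+2/\delta$. Their means differ by $\eta(M_{t+\delta}-M_s+\theta\Delta)$. Thus
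$$\mathrm{KL}\big((\Delta,U_\theta)\,\|\,(\Delta,U_*)\big)\le\eta^2J(t,t+2\delta)/(2v).$$
Apply (F1) to the laws of $\Delta$ given $U_\theta=x$ and given $U_*=x$, and then use the chain rule. This yields
$$\mathbb E\big\|\mathbb E[\Delta\mid U_\theta]\big\|^2\le\sigma^2\eta^2J(t,t+2\delta)/v.$$
The law of $U_\theta$ moves with velocity $\eta\,\mathbb E[\Delta\mid U_\theta]$, so (F2) proves (8).

*Summing the scales.* For $\delta\ge h$, (8) and (6) give $\mathsf D(M_{+\delta},M_{+2\delta})^2\le Ch^2/\delta$. Sum the square roots over $\delta,2\delta,4\delta,\dots$ and use $M_r\to X$ in $L^2$. This proves part 1.

For $\delta\le1$, (7) gives $J(t,t+2\delta)\le4\delta J(t,t+3)$. Then (8) and (6) give $\mathsf D(M_{+\delta},M_{+2\delta})^2\le Ch^2(1+h)\delta$. Summing over $\delta/2,\delta/4,\dots$ proves part 2.

Part 3 follows from the identity coupling and (5). For $M^\ell$, apply these bounds within each cluster and use the joint convexity of $W_2^2$. ∎

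### A.4 Proof of Lemma 4.3

Fix $i\ge1$ and put $t=t_i$, $\eta=h_i$ and $s=t+\delta$. Condition on $Z_s$. Let $\pi$ be the posterior of $X$, with mean $m$ and covariance $\Sigma$. It does not depend on $g$.

By (1), both vectors to be compared equal a common constant plus $\eta b+\sqrt v\,\xi$, where
$$v=(1/t+1/\delta)^{-1}+\eta/2.$$
Here $b$ is $M_s^\ell-m$ or $M_{s+\rho}-m$, and we call its two laws $\mu$ and $\nu$. Both are centered, have second moment at most one, and live in the ball of radius two. Put $r=\eta/\sqrt v$, so that $r^2\le2\rho$.

*Reduction to densities.* The density of $rb+\xi$ with respect to $\gamma$ is $f_\mu(\xi)=\int e^{rb\cdot\xi-r^2\|b\|^2/2}\mu(db)$, and similarly for $\nu$. By Jensen, both densities are at least $e^{-r^2/2}$. The Gaussian Poincaré inequality provides a vector field $\Xi$ with $\operatorname{div}(\gamma\Xi)=(f_\mu-f_\nu)\gamma$ and $\|\Xi\|_{L^2(\gamma)}\le\|f_\mu-f_\nu\|_{L^2(\gamma)}$. Apply (F2) to the linear interpolation of the densities. The conditional squared Wasserstein distance is then at most
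$$v\,e^{r^2/2}\|f_\mu-f_\nu\|^2_{L^2(\gamma)}.\tag{9}$$

*The densities as averages.* Let $\Psi(b)=e^{rb\cdot\xi-r^2\|b\|^2/2}-1-rb\cdot\xi$, viewed as an element of $L^2(\gamma)$. Both $\Psi$ and $D\Psi$ vanish at $0$. Differentiating twice shows that $\|D^2\Psi(b)\|\le\Gamma:=r^2e^{C(1+\rho)}$ for $\|b\|\le2$. For a positive function $w$, define
$$b(w)=\frac{\pi(w\,(x-m))}{\pi(w)},\qquad F(w)=\pi(w)\Psi(b(w)),\qquad\chi(w)=\frac{\|w\|_{L^2(\pi)}}{\pi(w)}\ge1.$$
Let $\Lambda_l(x)=e^{g_l\cdot x-\rho\|x\|^2/2}$ and $S=\frac1L\sum_l\Lambda_l$, so that $q_l=\Lambda_l/(LS)$. Given $X=x$, the increment $Z_{s+\rho}-Z_s$ has density $y\mapsto e^{y\cdot x-\rho\|x\|^2/2}$ with respect to $\mathcal N(0,\rho I)$. Therefore
$$f_\mu-1=\frac1L\sum_lF(\Lambda_l/S),\qquad f_\nu-1=\mathbb E_gF(\Lambda_1).$$

*The sampling error.* Cauchy–Schwarz gives $\|b(w)\|\le\|\Sigma\|^{1/2}\chi(w)$, and so $\|F(w)\|\le\Gamma\|\Sigma\|\chi(w)^2\pi(w)$. The derivative
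$$DF(w)[\dot w]=\pi(\dot w)\Psi(b)+D\Psi(b)\big[\pi(\dot w\,(x-m))-\pi(\dot w)b\big]$$
has norm at most $3\Gamma\|\Sigma\|\chi(w)^2\|\dot w\|_{L^2(\pi)}$. On a segment, $\chi$ is largest at an endpoint. Hence
$$\|f_\mu-f_\nu\|\le\Big\|\frac1L\sum_lF(\Lambda_l)-\mathbb E_gF(\Lambda_1)\Big\|+\frac{3\Gamma\|\Sigma\|}L\sum_l\big(\chi(\Lambda_l)^2+\chi(\Lambda_l/S)^2\big)\Big\|\frac{\Lambda_l(S-1)}S\Big\|_{L^2(\pi)}.$$
The first term is the norm of a centered i.i.d. average in a Hilbert space, so its second moment is at most $\mathbb E_g\|F(\Lambda_1)\|^2/L$.

Fix $x$ in the unit ball and $p\ge2$. The $p$th moments of $\Lambda_l^{\pm1}$ are at most $e^{C_p\rho}$, and by Jensen so are those of $S^{\pm1}$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E_g|S-1|^p\le C_pe^{C_p\rho}L^{-p/2}$. Using $1/\pi(w)\le\pi(1/w)$ and Hölder's inequality, we conclude that
$$\mathbb E_g\|f_\mu-f_\nu\|^2\le e^{C(1+\rho)}r^4\|\Sigma\|^2/L.$$
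Finally, $vr^4\le\eta^4(1/\delta+1/t)$. Insert these bounds in (9) and average over $Z_s$. By (7), $\mathbb E\|\Sigma\|^2\le2J(t,t+2)$, so summing with (6) proves the lemma. ∎

## B Proofs for the Lower Bounds

### B.1 Technical Tools

Within one block, the posterior mean is $w$, and
$$\Sigma=\operatorname{diag}(w)-ww^\top,\qquad\nabla u=-uw,\qquad\nabla^2u=u\big(2ww^\top-\operatorname{diag}(w)\big).$$
It follows that $\psi=-\operatorname{tr}(\Sigma\nabla^2u)$ and
$$uS_2\le uS_{3/2}\le\omega\le1,\qquad\|\Sigma\|_F^2=\sum_nw_n^2\|e_n-w\|^2\le2\omega.$$
Each of the three terms of $\psi$ is at most $3uS_2$ in absolute value. The full posterior is a product over blocks, so its covariance is at most $I$ everywhere. In particular, $m$ is 1-Lipschitz in $z$.

Let $F$ be a monomial in $u,w_1,\dots,w_N$ with nonnegative real exponents of total degree at most five. The gradient, Laplacian and time derivative of $\log F$ are bounded by absolute constants. Thus $\|\nabla F\|\le CF$ and $|(\partial_t+\frac12\Delta)F|\le CF$, and Grönwall's inequality gives
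$$\mathbb EF(z+y+\sqrt s\,\xi,\ t+s)=F(z,t)\,e^{O(\|y\|+s)}.\tag{10}$$
This extends to nonnegative combinations of such monomials. These include $\omega$, because $1-w_n=u+\sum_{n'\ne n}w_{n'}$. Note also that $\eta_i\le(1+A)\eta\le1$.

### B.2 Proof of Lemma 5.1

*Part 1.* Along $Z$, each $w_n$ is a martingale whose quadratic variation has density at least $w_n^2(1-w_n)^2$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=2x^{-1/2}(1-x)^{-1}$. Then $0\le\phi(x)\le4x$. Itô's formula for $\sum_n\phi(w_n)$ gives $\mathbb E[\int_t^\infty\omega\,ds\mid\mathcal F_t]\le4$. By (10),
$$\mathbb E\Big[\sum_{i\ge i_0}\eta_i\,\omega(Z_{t_i},t_i)\,\Big|\,\mathcal F_{t_{i_0}}\Big]\le C\quad\text{for every }i_0.$$
Expand the $p$th power of the full sum and condition successively. Its mean is at most $p!\,C^p$. So its exponential moment at $1/(2C)$ is at most two, and the blocks are independent.

*Part 2.* Given $Z_t$, the vector $Z_{t+1}-Z_t-M_t$ is sub-Gaussian with $\sigma^2=2$, since every tilt of the posterior has covariance at most $I$. Given also $\ell=l$, its mean is $m^l-m$. By (F1),
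$$\mathbb E\operatorname{tr}H(Z_t,t)\le4\big[I(\ell;Z_{t+1})-I(\ell;Z_t)\big].$$
The mutual information $I(\ell;Z_t)$ is nondecreasing and at most $\log L$. Sum as in (5).

*Part 3.* Let $y=1-\sqrt{S_2}$, so that $u\le y\le1$. Since $S_3\le S_2^{3/2}$,
$$\psi\ge uS_2(2y^2-y)=uS_2\big(y^3-y(1-y)^2\big)\ge uS_2\big(u^3-\tfrac4{27}\big).$$
The process $u_t=u(Z_t,t)$ is a martingale with quadratic variation density $u^2S_2$ and limit $\mathbf 1\{X^j=0\}$. Itô's formula for $u^4/6-\frac8{27}u\log u$ therefore gives
$$\int_0^\infty\mathbb E\psi\,dt\ge\frac{u_0-u_0^4}6+\frac8{27}u_0\log u_0>0.012.\tag{11}$$
Likewise, $\int_s^t\mathbb E[uS_2]\,dr=2\,\mathbb E[u_t\log u_t-u_s\log u_s]$. The measure $\mathbb E[uS_2]\,dr$ thus has total mass less than one. We claim that, as $K\to\infty$, its mass outside $[t_-,K]$ tends to zero, where $t_-=K-2K^{2/3}$.

At time $t_-$, the likelihood ratio of $\{X^j\ne0\}$ against $\{X^j=0\}$ is $Y=\sum_n\pi_n\exp(Z^j_{t_-,n}-t_-/2)$. Take $\beta=K^{-1/3}/2$. Under $X^j=0$, (F4) and (4) give
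$$\mathbb E|Y-1|^{1+\beta}\le C(\max_n\pi_n)^\beta e^{\beta(1+\beta)t_-/2}\le Ce^{-K^{1/3}/16}.$$
Hence $u_{t_-}-u_0\to0$ in probability.

At time $K$, consider the test $\max_nZ^j_{K,n}>K-K^{2/3}/4$. Its two error probabilities are at most $2e^{-K^{2/3}/4}$ and $e^{-K^{1/3}/32}$. Hence $u_K-\mathbf 1\{X^j=0\}\to0$ in $L^2$, and the claim follows.

By (10),
$$\sum_i\eta_i^2\,\mathbb E\psi(Z_{t_i},t_i)=\sum_i\eta_i\int_{t_i}^{t_{i+1}}\mathbb E\psi\,dt+O(\eta^2).$$
By Assumption 3.3, $\eta_i=(1+o(1))\eta$ for the steps that meet $[t_-,K]$. The claim and (11) show that the sum is at least $\eta(0.012-o(1)-C\eta)\ge\eta/100$. ∎

### B.3 Proof of Lemma 5.2

At any $(z,t)$, draw $(X,\ell)$ from the posterior and let $b$ be either $X-m$ or $m^\ell-m$. Primes in the next display denote independent copies. Using (F3), the bound $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality,
$$W_2^2\big(\eta_ib+\sqrt{\eta_i}\,\xi,\ \sqrt{\eta_i}\,\xi\big)\le2\eta_i\log\mathbb Ee^{\eta_ib\cdot b'}\le2\eta_i\log\mathbb Ee^{\eta_i(X-m)\cdot(X'-m)}\le C\eta_i^3\sum_j\omega^j.\tag{12}$$
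The last step holds because the block inner products are independent, centered and bounded, with variances $\|\Sigma^j\|_F^2\le2\omega^j$.

Set $Z_0'=0$. Given the joint past, let $\zeta_i$ be the centered increment of the sampler at $\hat Z_i$. Let $\zeta_i'$ have the law of the centered increment of the exact process at $Z'_i$. Couple them optimally for $W_2$, and put
$$Z'_{i+1}=Z_i'+\eta_i\big(m(\hat Z_i,t_i)+D_i\big)+\zeta_i'.$$
This is the exact transition from $Z_i'$, shifted by a vector of norm at most $2\eta_i\|D_i\|$. Write $\mathcal E=\mathbb E\|D_T\|^2+\sum_{i<T}\eta_i\mathbb E\|D_i\|^2$, which is finite. Convexity and the chain rule give $\mathrm{KL}(Q\|P)\le2\mathcal E$.

Next, $D_{i+1}=(1-\eta_i)D_i+\zeta_i-\zeta_i'$, and $\zeta_i-\zeta_i'$ has conditional mean zero. Squaring and summing gives $\mathcal E\le\sum_i\mathbb E\|\zeta_i-\zeta_i'\|^2$. By (10) and $\omega^j\le1$,
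$$\omega^j(\hat Z_i,t_i)\le C\omega^j(Z_i',t_i)+\|D_i^j\|^2.$$
Applying (12) at both points, we get $\mathcal E\le C\eta^2(\mathbb E_Q\Omega+\mathcal E)$. By (F1) and Lemma 5.1, $\mathbb E_Q\Omega\le C(k+\mathcal E)$. Since $\eta$ is small, these two inequalities give $\mathcal E\le C\eta^2k=C\epsilon^2$. ∎

### B.4 Proof of Lemma 5.3

*One step.* Fix a state $z$ at step $i$ and a block $j$. Let $\bar u(y)=\mathbb Eu(z^j+y+\sqrt{\eta_i}\,\xi,\ t_{i+1})$, and draw $(X,\ell)$ from the posterior. The martingale property gives $u(z^j,t_i)=\mathbb E\bar u(\eta_iX^j)$. After one step of the sampler, the mean of $u$ is $\mathbb E\bar u(\eta_im^{\ell,j})$.

The residual $\varrho=X^j-m^{\ell,j}$ has mean zero given $\ell$. Its covariance is $\Sigma^j-H^j$, where $H^j\succeq0$ is the diagonal block of $H$. By Taylor's formula, the mean change of $u$ is
$$-\eta_i^2\int_0^1(1-\theta)\,\mathbb E\big[\varrho^\top\nabla^2\bar u(\eta_im^{\ell,j}+\theta\eta_i\varrho)\,\varrho\big]\,d\theta.$$
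Apply (10) to the entries $uw_nw_{n'}$ and $uw_n$. Replacing $\nabla^2\bar u$ by $\nabla^2u(z^j,t_i)$ changes the expectation by at most $C\eta\,u\sum_nw_n\mathbb E\varrho_n^2\le C\eta\,\omega$. Dropping the nonnegative term $2u\,w^\top H^jw$, we find that the mean change is at least
$$\tfrac12\eta_i^2(\psi-\lambda-C\eta\,\omega),\qquad\lambda:=u\sum_nw_nH^j_{nn}.\tag{13}$$
Since $H^j_{nn}\le w_n$, we have $0\le\lambda\le\min\{\omega,\operatorname{tr}H^j\}$.

*From $\hat Z$ to $Z'$.* Let $z-z'=D$. The posteriors of $(X,\ell)$ at $z$ and $z'$ are within $\|D\|^2/2$ in KL, and so within $\|D\|/2$ in TV. The entry $H^j_{nn}$ is the difference between the least mean squared errors for predicting $X^j_n\in\{0,1\}$ without and with $\ell$. It therefore changes by at most $\|D\|$. Combined with $H^j_{nn}\le w_n$, this gives
$$H^j_{nn}(z)\le H^j_{nn}(z')+\sqrt{w_n(z)\|D\|}.$$
If $\|D\|\le\sqrt\epsilon$, we use this bound together with (10). Otherwise we use the boundedness of $\psi,\lambda,\omega$. In both cases,
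$$(\psi-\lambda-C\eta\,\omega)(z)\ge(\psi-C_2\lambda-C\epsilon^{1/4}\omega)(z')-C\|D\|^2/\epsilon$$
for a constant $C_2$. Define the path functional $G=\eta^{-1}\sum_i\eta_i^2\sum_j(\psi^j-C_2\lambda^j)(z_i,t_i)$. Summing (13) and applying Lemma 5.2 gives
$$\sqrt k\,\mathbb E\Phi(\hat Z_T)\ge\tfrac\eta2\big(\mathbb E_QG-Ck\epsilon^{1/4}\big).$$

*From $Q$ to $P$.* We have $|G|\le C\Omega$, and Lemma 5.1 implies $\mathbb E_Pe^{c\Omega/k}\le2$. Hence $\log\mathbb E_Pe^{-\epsilon G/k}\le-\epsilon\,\mathbb E_PG/k+C\epsilon^2$. By (F1) and Lemma 5.2, $\mathbb E_QG\ge\mathbb E_PG-Ck\epsilon$.

Parts 2 and 3 of Lemma 5.1 give $\mathbb E_PG\ge k/100-C\log L$. For large $C_1$ and small $\epsilon_0$, we conclude that $\sqrt k\,\mathbb E\Phi(\hat Z_T)\ge\eta k/400$. ∎

### B.5 Proof of Proposition 3.8

Take one block with $K=\kappa$, $u_0=4/5$ and uniform $\pi_n$, so that $\epsilon=\eta\in[\kappa/T,2\kappa/T]$. We have $q_l(0)=1/L$. For each $l$, the variables $Lq_l(e_n)$ are i.i.d. in $n$, lie in $[0,L]$ and have mean one. By Hoeffding's inequality and a union bound, their averages are all within $1/K$ of one with probability at least $0.99$. On this event, every cluster satisfies (4).

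Given its label $l$, the fixed-label sampler is the one-expert sampler for cluster $l$. Apply Lemmas 5.2 and 5.3 to that cluster, with $k=1$ and the trivial partition. Writing $u^l$ for its posterior mass at the origin at time $K$, we obtain
$$\mathbb E[u^l(\hat Z_T)\mid l]-\mathbb E[u^l(Z_K)\mid l]\ge\eta/400.$$

It remains to replace $u^l$ by the function $u=u(\cdot,K)$ of the pooled data. Let $P$ and $Q$ refer to cluster $l$, and put $r=u^l-u$ and $F=u(1-u)+u^l(1-u^l)$. By the proof of Lemma 5.1, both $u^l$ and $u$ approach $\mathbf 1\{X=0\}$ under $P$. For $u$, this uses that its law given $X=e_n$ does not depend on $n$. Hence $\mathbb E_P[r^2+F^2]=o(1)$ as $K\to\infty$, uniformly in $l$.

Since $\|\nabla r\|\le F$, (10) gives
$$|r(\hat Z_T)-r(Z_T')|\le C\|D_T\|F(Z_T')+2\|D_T\|^2.$$
By Lemma 5.2 and Pinsker, the right side has mean at most $\eta(o(1)+C\sqrt\eta)$. For $b\eta\le1$, (F1) applied to $b\eta r$ gives $\mathbb E_Qr-\mathbb E_Pr\le\eta(C/b+b\cdot o(1))$.

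Choose $b$ large, and then $K$ large and $\eta$ small. The bias of $u$ is then at least $\eta/800$ in every cluster. Averaging over $l$ and using $0\le u\le1$ shows that the TV error is at least $\eta/800\ge\kappa/(800T)$. ∎
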